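\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{define}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\be}{\boldsymbol{\epsilon}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Feasibility of PAoI Violation Guarantees in Periodic Multi-Source Systems to Within an Additive Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to an additive gap in the thresholds, which peak Age of Information (PAoI) violation guarantees a shared base station can give to periodically sampled sources. Transmission times are i.i.d.\ with unit mean and a finite exponential moment, and the guarantee is imposed on every generated sample. Let $0<\eta\le\epsilon\le1/2$. If any causal policy meets thresholds $x_i$ with violation tolerances $\epsilon_i\ge\epsilon$, then our randomized policy meets thresholds $x_i+O(\epsilon^{-1}\log(1/\eta))$ with tolerances $\epsilon_i+\eta$. It also meets them as a long-run fraction of delivered updates. The gap is independent of the number of sources, the sampling periods and the thresholds, and no extra bandwidth is used. For a common sampling period we give a closed-form feasibility test with this accuracy, and we remove $\eta$ at the cost of a gap logarithmic in the largest threshold. For this test, the factor $1/\epsilon$ is unavoidable for every nonconstant transmission time, and the logarithm of the threshold is unavoidable for exponential transmission times.
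\end{abstract}

\section{Introduction}

Age of Information (AoI) measures how old a receiver's knowledge of a source is \cite{Yates21}. In industrial monitoring and vehicular control, many sensors report through one base station (BS). Each has its own limit on staleness and its own tolerance for exceeding that limit. Before admitting a set of sensors, an operator needs to know whether their requirements can be met together, and how.

Much of the literature optimizes the average age, for one source \cite{Kaul12} or for many \cite{Kadota18}. An average says little about how often a limit is exceeded. This has led to work on the distributions of AoI and of peak AoI (PAoI) \cite{Costa14}, including tail bounds for a single periodically sampled source \cite{Seo19,Champati19}.

For several periodic sources with random transmission times, Lin, Huang and Hsu \cite{Lin23} bounded the PAoI violation probability of generalized round robin. Lin, Lu, Hsu and Huang \cite{Lin25}, whose work is our starting point, posed the problem of meeting heterogeneous violation targets without assuming saturated traffic. They bounded the violation probability of a weighted randomized policy for long and for short sampling periods, and chose the weights from these bounds. Both papers give sufficient conditions for particular policies. Neither determines what other policies could achieve.

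Feasibility results are available in neighboring models. In a slotted model with packet losses, Li \emph{et al.}\ \cite{Li21} meet AoI violation tolerances whenever the load is at most $\ln2$ and the tolerances exceed the loss rates. For packet deadlines, Hou, Borkar and Kumar \cite{Hou09} found the exact region for a common deadline and geometric transmission times, and Wu \emph{et al.}\ \cite{Wu16} obtained optimality in a large-system limit. With zero tolerance, unit sampling period and unit transmission times, our problem is pinwheel scheduling. That problem is NP-hard \cite{KM26}, and its load condition does not become sufficient when a constant is added to every deadline \cite[Theorem~3]{Pin26}.

Our main contribution is to show that positive tolerances make a constant additive gap possible. A deterministic fluid schedule bounds the performance of every causal policy. Conversely, one randomized policy realizes any fluid schedule with an extra delay of $O(\epsilon^{-1}\log(1/\eta))$ mean transmission times and an extra violation probability $\eta$, when all tolerances are at least $\epsilon\ge\eta$ (Theorems~\ref{thm:ach} and~\ref{thm:main}). This holds for i.i.d.\ light-tailed transmission times, any number of sources and any sampling periods, even at full load. For the common period considered in \cite{Lin25}, we solve the fluid problem in closed form and also meet the tolerances exactly, with a larger gap (Theorem~\ref{thm:common}). Theorem~\ref{thm:lower} shows that a gap is necessary. Throughout, competing policies must meet the guarantee for every generated sample. Section~\ref{sec:metric} explains why counting only delivered samples does not lead to a meaningful feasibility problem.

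Two ingredients of the policy are borrowed. Requests are placed by systematic sampling \cite{Madow49}. They are then accepted according to the state of the system but with a prescribed overall probability, as in Alaei's magician problem \cite{Alaei14}. Here the requests of a source are strongly dependent, and the BS must avoid running early as well as running late. The new step is a linear feedback rule whose bias toward each source can be canceled exactly.

\section{System Model and Problem Formulation}
Section~\ref{sec:net} describes the network, and Section~\ref{sec:metric} defines the guarantees and their fluid relaxation.

\subsection{Network Model}\label{sec:net}
There are $n$ sources. Source $i$ generates sample $j$ at time $jb_i$, for $j=0,1,\ldots$. The model of \cite{Lin25} has $b_i=b$ for all $i$. The BS keeps a single-packet queue for each source, in which a new sample replaces a waiting one. It sends one packet at a time and does not interrupt transmissions.

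Transmission times are i.i.d.\ copies of a variable $V>0$. We choose the time unit so that $\E V=1$, and we assume that $\Lambda(\theta)=\log\E e^{\theta V}$ is finite for some $\theta>0$. Let $\kappa=\E V^2$. A \emph{causal policy} may idle, randomize and use the whole past. The duration of a transmission is independent of everything known when it starts.

The symbols $c,C,C_0$ denote positive constants that depend only on the law of $V$. The same applies to the constants in $O(\cdot)$. The values of $c$ and $C$ may change from line to line.

\subsection{Peak Age of Information and Problem Formulation}\label{sec:metric}
Let the $k$-th delivered update of source $i$ be generated at $S_i(k)$ and delivered at $D_i(k)$. Its PAoI is $A_i(k)=D_i(k)-S_i(k-1)$. The long-run fraction of updates that violate a threshold $x$ is
\[
\Phi_i(x)=\limsup_{T\to\infty}\frac{\E\,\#\{k:D_i(k)\le T,\ A_i(k)>x\}}{\E\,\#\{k:D_i(k)\le T\}}.
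\]

This quantity alone can be made small by starving sources. Suppose $V\equiv1\le b$. Serve one source in each of $T$ consecutive periods, then do the same for the next source, and continue cyclically. Then $\Phi_i(2b)\le1/T$ for every $n$, because an outage of any length produces only one large peak. We therefore attach a peak to every generated sample, in the spirit of the tagged packets of \cite{Champati19}.

\begin{define}[Sampled PAoI]
For $j\ge1$, let $\hat D_i(j)$ be the first time at which the destination holds a sample of source $i$ generated at or after $jb_i$. The sampled PAoI is
$\hat A_i(j)=\hat D_i(j)-(j-1)b_i$.
\end{define}

If update $k-1$ carries sample $j-1$, then $A_i(k)=\hat A_i(j)$. The two notions thus coincide when no sample is replaced, as in the long sampling period case of \cite{Lin25}. In general, $\hat A_i(j)>x$ means that the age at time $(j-1)b_i+x$ is at least $x$.

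\begin{define}[PAoI requirement]
A requirement $(\bx,\be)$ consists of thresholds $x_i>b_i$ and tolerances $\epsilon_i\in(0,1)$. A policy \emph{meets} it if
\[
\Pr(\hat A_i(j)>x_i)\le\epsilon_i\quad\text{for all }i\text{ and all }j\ge1.
\]
The policy \emph{fully meets} it if, in addition, $\Phi_i(x_i)\le\epsilon_i$ for all $i$.
\end{define}

Our converse results assume only that a requirement is met, and our policies fully meet it. Adding a scalar to $\bx$ or $\be$ means adding it to every coordinate. A tolerance of $1$ or more is vacuous.

\begin{define}[Fluid schedule]
A fluid schedule is a family of measurable functions $u_i(t)\ge0$ with $\sum_iu_i(t)\le1$. For $x\ge b_i$, put
\[
U_i(j,x)=\int_{jb_i}^{(j-1)b_i+x}u_i(t)\,dt .
\]
The schedule \emph{supports} $(\bx,\be)$ if $U_i(j,x_i)\ge1-\epsilon_i$ for all $i$ and all $j\ge1$.
\end{define}

\section{Randomized Scheduling Policy \& PAoI Analysis}
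Section~\ref{sec:policy} turns a fluid schedule into a policy. Section~\ref{sec:analysis} analyzes this policy, and Section~\ref{sec:converse} compares it with all causal policies.

\subsection{Randomized Scheduling Policy}\label{sec:policy}
\emph{Calendars.} Fix a fluid schedule $u$, a delay budget $\Delta>0$, and numbers $y_i,a_i\in(0,1]$. Let $I_l=[l\Delta,(l+1)\Delta)$. Define a rate $z_i$ that vanishes on $I_0$ and equals
\[
\frac1\Delta\min\Big\{1,\ \frac1{y_i}\int_{I_l}u_i\Big\}\quad\text{on }I_{l+1}.
\]
Then prune it: in each sampling interval $[jb_i,(j+1)b_i)$, keep the first unit of mass and set the rest to zero. The resulting rates satisfy $z_i\le1/\Delta$ and $\sum_iy_iz_i\le1$. Put $Z_i(t)=\int_0^tz_i$.

Each source independently draws $\omega_i$ uniformly from $(0,1)$ and $J_i$ uniformly from $\{0,\ldots,9\}$. Its \emph{candidate} $m=0,1,\ldots$ occurs when $Z_i$ first reaches $\omega_i+m$, if it ever does. Candidates with the same value of $\lfloor(m+J_i)/10\rfloor$ share one independent coin with success probability $a_i$. A candidate whose coin succeeds is a \emph{request}. These draws form the \emph{calendar} of source $i$, and $\F_i$ denotes the $\sigma$-field that they generate.

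To \emph{serve} a request, the BS transmits the packet in that source's queue. If the queue is empty, it waits for a simulated copy of $V$ and is regarded as busy meanwhile. A request at time $t$ is \emph{timely} if its service starts and ends in $[t,t+\Delta]$.

\emph{Batches.} Let $0<\eta\le\epsilon\le1/2$ and $\epsilon_i\in[\epsilon,1)$. For a sufficiently large constant $C_0$, set
\begin{equation}\label{eq:par}
\delta=\frac{\epsilon}{20},\quad B=\Big\lceil\frac{C_0}{\delta}\log\frac1\eta\Big\rceil,\quad\Delta=4B,\quad H=\Big\lceil\frac{80}\eta\Big\rceil,\quad y_i=1-\epsilon_i,\quad a_i=\frac{y_i}{1-\delta}.
\end{equation}
Batch $k\ge1$ consists of the requests in $[(k-1)B,kB)$. Its \emph{nominal start} is $(k+1)B$. A source has at most one request in a batch, and the expected size of a batch is at most $B/(1-\delta)$. For each batch we add $2B$ dummy sources with empty queues. They request independently, in that batch only, with a probability that makes the expected size exactly $B/(1-\delta)$. Let $R_{ik}\in\{0,1\}$ indicate a request of the real or dummy source $i$ in batch $k$, and let $R_k=\sum_iR_{ik}$.

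One uniformly chosen residue class of batches modulo $H+1$ is discarded. The runs of remaining batches are called \emph{epochs}. With the epochs fixed, let $Y_{ik}=0$ at the first batch of each epoch, and define recursively
\begin{align}
Y_k&=\sum_iY_{ik},& c_{ik}&=\delta\,\E\Big[\frac{R_{ik}Y_k}{R_k}\,\Big|\,\F_i\Big],\label{eq:c}\\
Q_{ik}&=(1-\delta+c_{ik})R_{ik},& Y_{i,k+1}&=(1-\delta)Y_{ik}+Q_{ik}-\E Q_{ik},\label{eq:Y}
\end{align}
with $0/0=0$. Both $c_{ik}$ and $Y_{ik}$ are functions of the calendar of source $i$ alone.

\medskip
\noindent\fbox{\parbox{0.97\linewidth}{
\underline{Randomized calendar policy.} In each epoch, do the following.
\begin{enumerate}
\item If the BS is busy at the nominal start of the first batch, skip the epoch. Otherwise, start that batch at its nominal time, and start each later batch when its predecessor ends.
\item When batch $k$ starts, let the \emph{lag} $L_k$ be the current time minus $(k+1)B$. If $|L_k|>B/4$ or $R_k\notin[B/2,2B]$, abandon the epoch. Otherwise, accept the requests independently, that of source $i$ with probability
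\[
p_{ik}=1-\delta-\delta\,\frac{L_k}{R_k}+c_{ik}.
\]
\item Serve the accepted requests back to back in a fixed order. If the clock passes $(k+2)B+B/4$ during batch $k$, start no further service in this epoch.
\end{enumerate}}}
\medskip

The calendars ask for slightly more service than the BS can give. The BS can therefore accept more requests when it is early and fewer when it is late, and it needs no margin of order $\delta$ in capacity. However, the lag is correlated with each calendar, so this feedback alone would favor some requests over others. The variable $Y_k$ is the part of the lag caused by the calendars, and $c_{ik}$ cancels the bias that it creates.

\subsection{PAoI Analysis}\label{sec:analysis}
We first reduce both PAoI guarantees to a statement about a single request.

\begin{lemma}\label{lem:cal}
Consider calendars with arbitrary parameters $u,\Delta,y_i,a_i$. Suppose that the BS transmits only to serve requests, serves each request at most once, and starts any such service within $\Delta$ after the request. Suppose also that, given $\F_i$, each request of source $i$ is timely with probability at least $1-\gamma>0$. Then, for all $j\ge1$ and $x\ge b_i$,
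\begin{equation}\label{eq:cal1}
\Pr(\hat A_i(j)\le x+3\Delta)\ge(1-\gamma)\,a_i\min\{1,U_i(j,x)/y_i\}.
\end{equation}
If $U_i(j,x_i)\ge y_i$ for all $j\ge1$, then also
\begin{equation}\label{eq:cal2}
\Phi_i(x_i+3\Delta)\le\frac{0.4(1-a_i)+4\gamma}{1-\gamma}.
\end{equation}
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:cal}.\end{IEEEproof}

The next lemma controls the corrections. In particular, it implies that $p_{ik}\in[1-2\delta,1]$ whenever $p_{ik}$ is used.

\begin{lemma}\label{lem:Y}
Under \eqref{eq:par}, with the epochs fixed, for all $i$ and $k$,
\[
|c_{ik}|\le\frac\delta2,\qquad\E[Y_k^2\mid\F_i]\le\frac{14B}\delta,\qquad\Pr\Big(|Y_k|>\frac B{16}\,\Big|\,\F_i\Big)\le2e^{-c\delta B}.
\]
The last two bounds also hold for the value of $Y$ produced by the last batch of an epoch. Given the calendars and the values of the $Z_i$ at batch boundaries, the corrections of an epoch can be computed with a number of arithmetic operations polynomial in $n$ and $1/\eta$.
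\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:Y}.\end{IEEEproof}

\begin{lemma}\label{lem:timely}
Under the randomized calendar policy, given $\F_i$, each request of a real source $i$ is timely with probability at least $(1-\delta)(1-\eta/20)$.
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:timely}.\end{IEEEproof}

\begin{theorem}\label{thm:ach}
Let $0<\eta\le\epsilon\le1/2$ and $\epsilon_i\in[\epsilon,1)$, and put
\begin{equation}\label{eq:G}
G=12B=O\big(\epsilon^{-1}\log(1/\eta)\big).
\end{equation}
For every fluid schedule $u$, the randomized calendar policy satisfies
\[
\Pr(\hat A_i(j)\le x+G)\ge(1-\eta)\min\{1-\epsilon_i,\ U_i(j,x)\}
\]
for all $i$, $j\ge1$ and $x\ge b_i$. If $u$ supports $(\bx,\be)$, then also $\Phi_i(x_i+G)\le\epsilon_i$, and the policy fully meets $(\bx+G,\be+\eta)$.
\end{theorem}
\begin{IEEEproof}
Services of batch $k$ start between $(k+1)B-B/4$ and $(k+2)B+B/4$, hence within $\Delta$ after their requests. By Lemma~\ref{lem:timely}, Lemma~\ref{lem:cal} applies with $1-\gamma=(1-\delta)(1-\eta/20)$. Since $(1-\delta)a_i=y_i$, \eqref{eq:cal1} gives the first claim. Since $\gamma\le\epsilon/10$ and $1-a_i\le\epsilon_i$, the right side of \eqref{eq:cal2} is at most $0.8\epsilon_i/0.95$.
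\end{IEEEproof}

\subsection{Comparison with Arbitrary Causal Policies}\label{sec:converse}
No policy can outperform all fluid schedules by more than $\kappa$ time units.

\begin{lemma}\label{lem:conv}
For every causal policy there is a fluid schedule such that $\Pr(\hat A_i(j)\le x)\le U_i(j,x+\kappa)$ for all $i$, $j\ge1$ and $x\ge b_i$.
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:conv}.\end{IEEEproof}

Combining the two directions gives our main result.

\begin{theorem}\label{thm:main}
Let $0<\eta\le\epsilon\le1/2$, and let $G$ be as in \eqref{eq:G}. The following hold for every $n$ and all sampling periods.
\begin{enumerate}
\item If some causal policy meets $(\bx,\be)$, then some fluid schedule supports $(\bx+\kappa,\be)$. If also $\min_i\epsilon_i\ge\epsilon$, then the randomized calendar policy built on any such schedule fully meets $(\bx+\kappa+G,\ \be+\eta)$.
\item For every causal policy $\pi$ there is one randomized calendar policy such that, for all $i$, $j\ge1$ and $x\ge b_i$ simultaneously,
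\[
\Pr\big(\hat A_i(j)>x+\kappa+G\big)\le\max\big\{\epsilon,\ \Pr\nolimits_\pi(\hat A_i(j)>x)\big\}+\eta .
\]
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Apply Lemma~\ref{lem:conv} and then Theorem~\ref{thm:ach}. For the second part, take $\epsilon_i=\epsilon$ for all $i$.
\end{IEEEproof}

\section{Feasibility Test and Scheduling Design}
We now assume a common period $b_i=b$. We first find the fluid schedule explicitly and then remove the excess probability $\eta$.

\subsection{A Closed-Form Test}
Write $x_i-b=m_ib+r_i$, with an integer $m_i\ge0$ and $0<r_i\le b$. Define
\[
v_i=\frac{1-\epsilon_i}{m_i+1},\qquad O_m=\max_{0\le r\le b}\Big(\sum_{i:\ m_i\le m,\ r_i\le r}v_i-r\Big)\ge0 .
\]
Service in the first $r_i$ time units of a period counts for $m_i+1$ samples of source $i$, whereas later service counts for only $m_i$. Thus $v_i$ is the service needed per period if all of it is early. The overflow $O_m$ is the part of this demand that cannot be early, among sources with $m_i\le m$. We say that $(\bx,\be)$ \emph{passes the test} if
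\begin{equation}\label{eq:test}
O_0=0\qquad\text{and}\qquad\sum_{i=1}^nv_i+\sum_{m=1}^\infty\frac{O_m}{m(m+1)}\le b .
\end{equation}
The sequence $O_m$ changes only at the values $m_i$, so the test takes $O(n^2)$ arithmetic operations. When all thresholds are multiples of $b$, it reduces to the load condition $\sum_i(1-\epsilon_i)/(x_i-b)\le1$.

\medskip
\noindent\fbox{\parbox{0.97\linewidth}{
\underline{Fluid schedule design.} Start with all $e_i=0$. In order of nondecreasing $m_i$, raise $e_i$ as far as possible subject to $e_i\le v_i$ and $\sum_{l:\,r_l\le r}e_l\le r$ for all $r\in[0,b]$. Put $\ell_i=(m_i+1)(v_i-e_i)/m_i$ if $m_i\ge1$, and $\ell_i=0$ otherwise. From the start of each period, give the sources consecutive intervals of lengths $e_i$ in order of nondecreasing $r_i$, followed by intervals of lengths $\ell_i$.}}
\medskip

The first step is an instance of the polymatroid greedy algorithm \cite{Edmonds70}.

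\begin{lemma}\label{lem:test}
For a common period, some fluid schedule supports $(\bx,\be)$ if and only if \eqref{eq:test} holds. In that case the design above gives such a schedule.
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:test}.\end{IEEEproof}

\subsection{Meeting the Tolerances Exactly}
Let $x_{\max}=\max_ix_i$. A common increase of the thresholds can be converted into extra fluid for all sources at once.

\begin{lemma}\label{lem:gain}
If a $b$-periodic fluid schedule supports $(\bx,\be)$ and $g>0$, then some $b$-periodic fluid schedule $u'$ satisfies
\[
U_i'(j,x_i+g)\ge(1+\rho)(1-\epsilon_i)\quad\text{for all }i,j,\qquad\text{where }\rho=\frac g{2(x_{\max}+g)} .
\]
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:gain}.\end{IEEEproof}

\begin{theorem}\label{thm:common}
Assume a common period. Let $0<\epsilon\le\min\{1/2,\min_i\epsilon_i\}$ and $\Gamma=\log((2+x_{\max})/\epsilon)$.
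\begin{enumerate}
\item If some causal policy meets $(\bx,\be)$, then $(\bx+\kappa,\be)$ passes the test.
\item If $(\bx,\be)$ passes the test and $0<\eta\le\epsilon$, then the randomized calendar policy fully meets $(\bx+G,\be+\eta)$, with $G$ as in \eqref{eq:G}.
\item If $(\bx,\be)$ passes the test, then an explicit randomized policy fully meets $(\bx+G^*,\be)$, where
\[
G^*=C\min\Big\{\frac\Gamma\epsilon,\ \sqrt{x_{\max}\Gamma}+\Gamma\Big\}.
\]
\end{enumerate}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:common}.\end{IEEEproof}

Consider the many-source scaling of \cite{Lin25}, in which $b$ and the thresholds are proportional to $n$. For fixed tolerances, the test locates the boundary of the feasible thresholds to within $O(\log n)$. The error is $o(n)$ whenever $\log(1/\epsilon)=o(n)$. Hence \eqref{eq:test} is asymptotically exact for all tolerances that are not exponentially small, with no restriction to long or short sampling periods.

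\section{Tightness Results}
The following instances show that the gaps in Theorem~\ref{thm:common} cannot be removed by a better policy.

\begin{theorem}\label{thm:lower}
Consider $n\ge2$ sources with common period $b=n$.
\begin{enumerate}
\item Suppose $\Var V>0$, $n\ge C$ and $0<\epsilon\le c/\sqrt n$. The requirement $x_i=b+(1-\epsilon)n$, $\epsilon_i=\epsilon$ passes the test, but no causal policy meets $(\bx+\sqrt n,\,2\be)$.
\item Suppose $V$ is exponential. The requirement $x_i=b+i/2$, $\epsilon_i=1/2$ passes the test. If a causal policy meets $(\bx+g,\be)$ with $g\ge0$, then $g\ge\frac13\log(n/4)-1$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:lower}.\end{IEEEproof}

For small $\epsilon$ and a large bound $X$ on the thresholds, take $n=\lfloor\min\{c^2/\epsilon^2,X/2\}\rfloor$ in the first part. The worst-case gap of the test is then at least of order $\min\{1/\epsilon,\sqrt X\}$, which matches $G^*$ up to logarithmic factors. Taking $n=\lfloor c^2/\epsilon^2\rfloor$ shows that the factor $1/\epsilon$ in $G$ is needed even when $\eta=\epsilon$. By the second part, for exponential transmission times and tolerances $1/2$ that must be met exactly, the worst-case gap is $\Theta(\log x_{\max})$. These bounds concern the test \eqref{eq:test}. They do not exclude a finer test that uses more of the law of $V$.

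\section{Conclusion}
For i.i.d.\ light-tailed transmission times and tolerances bounded away from zero, a fluid schedule decides which sampled PAoI guarantees are feasible. The error is any prescribed $\eta$ in probability and an additive gap in the thresholds that does not grow with the system. For a common period, the fluid condition has a closed form, and the tolerances can be met exactly with a logarithmic gap. We have not optimized the constants, which are large. For unequal periods we do not give an efficient method for finding the fluid schedule. Our bounds also do not determine the feasible region when the tolerances are exponentially small in $n$.

\appendices

\section{Proof of Lemma~\ref{lem:cal}}\label{app:cal}
Let $t_0<t_1<\cdots$ be the candidate times of source $i$. They are at least $\Delta$ apart, since $z_i\le1/\Delta$. Because of the pruning, almost surely each sampling interval contains at most one of them.

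\emph{Proof of \eqref{eq:cal1}.} Let $W=[jb_i,(j-1)b_i+x+2\Delta]$. If $I_l$ meets $[jb_i,(j-1)b_i+x]$, then $I_{l+1}\subseteq W$. Hence, before pruning,
\begin{equation}\label{eq:mass}
\int_Wz_i\ge\min\{1,U_i(j,x)/y_i\}.
\end{equation}
The window $W$ meets each sampling interval in an initial piece. Pruning either leaves the mass of that piece unchanged or reduces it to $1$. So \eqref{eq:mass} also holds after pruning.

The window contains a candidate with probability $\min\{1,\int_Wz_i\}$. The first such candidate is a request with probability $a_i$, and it is then timely with probability at least $1-\gamma$. When a timely service ends, the destination holds the sample that was newest at its start. This is also true if the queue was empty, since that sample had then been delivered already. This proves \eqref{eq:cal1}.

\emph{Proof of \eqref{eq:cal2}.} For $x=x_i$, every window $W$ now contains a candidate, and $Z_i(T)\to\infty$. Call candidate $m$ \emph{bad} if it is a request and at least one of $m+1,m+2$ is not a timely request. These three candidates use two coins with probability $0.2$, and one coin otherwise. Therefore
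\[
\Pr(m\text{ is bad})\le0.2a_i(1-a_i)+2\gamma a_i .
\]

Suppose that update $k-1$ is sent for candidate $m$ and carries sample $j-1$. Its start time $s$ satisfies $t_m\le s\le t_{m+1}$ and $(j-1)b_i\le s<jb_i$. That sampling interval contains at most one candidate, so $t_{m+2}\ge jb_i$. The first candidate at or after $jb_i$ is thus $m+1$ or $m+2$, and it lies in $W$. Unless $m$ is bad, $A_i(k)=\hat A_i(j)\le x_i+3\Delta$. The expected number of violations by time $T$ is consequently at most
\[
\big(0.2a_i(1-a_i)+2\gamma a_i\big)Z_i(T)+O(1).
\]

The same argument shows that services for candidates $m$ and $m'\ge m+2$ start in different sampling intervals. So at most two timely requests correspond to one delivered sample. The expected number of updates by time $T$ is therefore at least $\frac12a_i(1-\gamma)Z_i(T)-O(1)$. Taking the ratio proves \eqref{eq:cal2}. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:Y}}\label{app:Y}
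Number the batches of the epoch from $1$. We choose $C_0$ so large that $\delta B$ exceeds the constants required below. The variable $R_k$ is a sum of independent Bernoulli variables with mean in $[B,1.03B]$, and conditioning on $\F_i$ fixes only one term. The Chernoff bound gives
\begin{equation}\label{eq:R}
\Pr(R_k\notin[B/2,2B]\mid\F_i)\le2e^{-cB}.
\end{equation}

We use induction on $k$. Assume that $|c_{jl}|\le\delta/2$ for all sources $j$ and all $l<k$. Let $w_l=(1-\delta)^{k-1-l}$ for $1\le l<k$, and put
\[
T_j=\sum_{l<k}w_lR_{jl},\qquad T_j'=\sum_{l<k}w_lc_{jl}R_{jl},\qquad\mu_j=\E T_j .
\]
By \eqref{eq:Y}, $Y_{jk}$ equals $(1-\delta)T_j+T_j'$ minus its mean. These variables are independent over $j$. Since $0\le Q_{jl}\le1$ and $\sum_lw_l\le1/\delta$, we have $|Y_{jk}|\le1/\delta$.

\emph{Variance.} We claim that $\Var T_j\le11\mu_j$. This is immediate for a dummy source. For a real source, let $\varphi(v)$ be the weight $w_l$ of the batch during which $Z_j$ reaches level $v$, and let $\varphi(v)=0$ if this batch is not among $1,\ldots,k-1$. Then $\mu_j=a_j\int\varphi$. A coin controls at most ten candidates, each of weight at most $1$. Hence
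\[
\E\Var(T_j\mid\omega_j,J_j)\le10a_j\,\E\sum_m\varphi(\omega_j+m)=10\mu_j .
\]
For $s\in(0,1)$, the set $\{\varphi>s\}$ is an interval. The number $N_s$ of points $\omega_j+m$ in it takes at most two adjacent integer values almost surely, so $\Var N_s\le\E N_s$. Moreover, $\E[T_j\mid\omega_j,J_j]=a_j\int_0^1N_s\,ds$. By Jensen's inequality, the variance of this conditional mean is at most $a_j^2\int_0^1\E N_s\,ds\le\mu_j$. This proves the claim.

Next, $|T_j'|\le(\delta/2)T_j\le1/2$, so $\E (T_j')^2\le\delta\mu_j/4$. It follows that $\Var Y_{jk}\le(\sqrt{11}+\sqrt{\delta/4})^2\mu_j\le12\mu_j$. Since $\sum_j\mu_j\le B/(\delta(1-\delta))$,
\begin{equation}\label{eq:var}
\sum_j\Var Y_{jk}\le13B/\delta .
\end{equation}

\emph{The three bounds.} Conditioning on $\F_i$ fixes $Y_{ik}$ and leaves the law of the other terms unchanged. Thus
\[
\E[Y_k^2\mid\F_i]\le\delta^{-2}+13B/\delta\le14B/\delta .
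\]
Since $|Y_{ik}|\le B/32$, Bernstein's inequality for the other terms gives
\[
\Pr\Big(|Y_k|>\frac B{16}\,\Big|\,\F_i\Big)\le2\exp\Big(-\frac{(B/32)^2}{26B/\delta+B/(48\delta)}\Big)\le2e^{-c\delta B}.
\]
If $R_{ik}=0$, then $c_{ik}=0$. If $R_{ik}=1$, then $R_k\ge1$, and \eqref{eq:R} gives $\E[R_k^{-2}\mid\F_i]\le5/B^2$. By the Cauchy--Schwarz inequality,
\[
|c_{ik}|\le\delta\sqrt{\frac{14B}\delta\cdot\frac5{B^2}}=\delta\sqrt{\frac{70}{\delta B}}\le\frac\delta2 .
\]
This completes the induction. The bounds on $Y_k$ used only earlier corrections, so they also hold after the last batch.

\emph{Computation.} Let $R^{(i)}=R_k-R_{ik}$ and $R^{(ij)}=R^{(i)}-R_{jk}$. Independence and $\E Y_{jk}=0$ give, on $\{R_{ik}=1\}$,
\[
\frac{c_{ik}}\delta=Y_{ik}\,\E\frac1{1+R^{(i)}}-\sum_{j\ne i}\E[Y_{jk}R_{jk}]\;\E\frac1{(1+R^{(ij)})(2+R^{(ij)})}.
\]
The laws of $R^{(i)}$ and $R^{(ij)}$ are obtained by convolving Bernoulli laws. The formula also shows that \eqref{eq:Y} is affine in $Y_{ik}$ once $R_{ik}$ is given. The range of $\omega_j$ splits into at most $H+2$ intervals, on each of which the assignment of candidates to the batches of the epoch is constant. For each interval, each value of $J_j$ and each value of the current coin, we propagate the conditional mean of $Y_{jk}$ forward in $k$. A new coin is independent of the past. This yields $\E[Y_{jk}R_{jk}]$ and $\E Q_{jk}$. An epoch involves at most $n+2BH$ sources, and $B$ and $H$ are polynomial in $1/\eta$. \hfill$\blacksquare$

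\section{Proof of Lemma~\ref{lem:timely}}\label{app:timely}
The batch of the request is discarded with probability $1/(H+1)\le\eta/80$, independently of the calendars. Fix epochs for which it is not discarded. Attach an independent copy of $V$ to every request, to be used if that request is served.

\emph{Skipped epochs.} Let $T$ be the nominal start of the epoch. The preceding batch, if any, is discarded. The batch $l\ge1$ places before that one starts at most $2B$ services, all of them by time $T-(l-1/4)B$. Given all calendars, the BS is therefore busy at $T$ with probability at most
\begin{equation}\label{eq:busy}
2B\sum_{l\ge1}\Pr\big(V>(l-1/4)B\big)\le CBe^{-cB}.
\end{equation}
We analyze the epoch as if the BS were free at $T$, and subtract \eqref{eq:busy} at the end.

\emph{Decomposition of the lag.} Number the batches $1,\ldots,h$, where $h\le H$. Let $W_k$ be the sum of the times attached to the accepted requests of batch $k$. Then $L_1=0$ and $L_{k+1}=L_k+W_k-B$. Let $\tau$ be the first index at which the check in Step~2 fails, including a final check of $|L_{h+1}|\le B/4$. Put $\tau=\infty$ if no check fails. If Step~3 interrupts batch $k$, then $L_{k+1}>B/4$, so $\tau=k+1$. When $\tau=\infty$, every accepted request is timely.

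Let $\xi_k=W_k-\sum_jR_{jk}p_{jk}$ for $k<\tau$, and let $\xi_k=0$ otherwise. By \eqref{eq:c} and $\E Y_k=0$,
\[
\sum_j\E Q_{jk}=B+\zeta_k,\qquad\zeta_k=\delta\,\E[Y_k\one_{\{R_k>0\}}]=-\delta\,\E[Y_k\one_{\{R_k=0\}}].
\]
For $k<\tau$ we have $\sum_jR_{jk}p_{jk}=\sum_jQ_{jk}-\delta L_k$, and hence
\[
L_{k+1}=(1-\delta)L_k+\sum_j(Q_{jk}-\E Q_{jk})+\xi_k+\zeta_k .
\]
Define $M_k=\sum_{l<k}(1-\delta)^{k-1-l}\xi_l$ and $\beta_k=\sum_{l<k}(1-\delta)^{k-1-l}\zeta_l$ for all $k\le h+1$. Comparing with \eqref{eq:Y}, we obtain
\begin{equation}\label{eq:dec}
L_k=Y_k+M_k+\beta_k\qquad\text{for }k\le\min\{\tau,h+1\}.
\end{equation}
Since $\Pr(R_k=0)\le e^{-B}$, the Cauchy--Schwarz inequality and \eqref{eq:var} give $|\beta_k|\le Be^{-B/2}$.

\emph{Abandoned epochs.} Condition on all calendars and on the earlier batches. Then $\xi_k$ is a sum of at most $2B$ independent centered variables of the form $IV-p$, where $I$ is Bernoulli$(p)$ and independent of $V$. Each has variance at most $\kappa$, and each has log moment generating function at most $C\lambda^2$ for $|\lambda|\le c$. Thus, given all calendars,
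\[
\E M_k=0,\qquad\E M_k^2\le2\kappa B/\delta,\qquad\E e^{\lambda M_k}\le e^{C\lambda^2B/\delta}\quad(|\lambda|\le c).
\]
Taking $|\lambda|$ to be a small constant multiple of $\delta$ shows that $|M_k|>B/16$ has conditional probability at most $2e^{-c\delta B}$. By \eqref{eq:dec}, if $\tau=k$, then $R_k\notin[B/2,2B]$, or $|Y_k|>B/16$, or $|M_k|>B/16$. Lemma~\ref{lem:Y} and \eqref{eq:R} now give
\begin{equation}\label{eq:tau}
\Pr(\tau<\infty\mid\F_i)\le q:=CHe^{-c\delta B}.
\end{equation}

\emph{Acceptance.} On $\{R_{ik}=1\}$, put
\[
\tilde p=1-\delta+c_{ik}-\delta\,\frac{Y_k+M_k+\beta_k}{R_k}.
\]
By \eqref{eq:dec}, $\tilde p=p_{ik}$ when $k<\tau$. In $\E[\tilde p\mid\F_i]$, the term in $Y_k$ cancels $c_{ik}$ exactly. The term in $M_k$ vanishes, because $R_k$ is determined by the calendars. Hence
\[
\E[\tilde p\mid\F_i]\ge1-\delta-Be^{-B/2}.
\]
The second moment bounds give $\E[\tilde p^2\mid\F_i]\le CB^2$. The conditional probability that the request is accepted and $\tau=\infty$ is therefore at least
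\[
\E[\tilde p\,\one_{\{k<\tau\}}\mid\F_i]-q\ \ge\ 1-\delta-Be^{-B/2}-CB\sqrt q-q .
\]

Finally, $H=O(1/\eta)$, $B=O(C_0\eta^{-2})$ and $e^{-c\delta B}\le\eta^{cC_0}$, with constants independent of $C_0$. Since $\eta\le1/2$, a large $C_0$ makes these error terms and \eqref{eq:busy} sum to at most $\eta/80$. Including the discarded batches, the request is timely with probability at least $1-\delta-\eta/40\ge(1-\delta)(1-\eta/20)$. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:conv}}\label{app:conv}
Let $\nu_i(I)$ be the expected number of transmissions of source $i$ that start in a set $I$, and let $\nu=\sum_i\nu_i$. By causality, the durations $V_1,V_2,\ldots$ of the transmissions that start at or after a fixed time $s$ are i.i.d.\ copies of $V$. If there are only finitely many, we extend the sequence by independent copies. The number of starts in $[s,t]$ is at most
\[
N=\min\{m:V_1+\cdots+V_m>t-s\}.
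\]
Lorden's inequality \cite{Lorden70} states that the expected overshoot of these sums over any nonnegative level is at most $\E V^2/\E V=\kappa$. With Wald's identity, it gives
\begin{equation}\label{eq:lorden}
\nu([s,t])\le\E N\le t-s+\kappa .
\end{equation}

Feed the deterministic measures $\nu_i$, as fluid, into one first-come first-served queue of unit rate. Fluid that arrives simultaneously is served proportionally. Let $u_i$ be the output rate of type $i$. The backlog just after time $t$ is $\sup_{s\le t}\{\nu([s,t])-(t-s)\}$, which is at most $\kappa$ by \eqref{eq:lorden}. So fluid that arrives at $t$ leaves in $[t,t+\kappa]$, and $\int_s^{t+\kappa}u_i\ge\nu_i([s,t])$.

The event $\hat A_i(j)\le x$ requires a transmission of source $i$ to start in $[jb_i,(j-1)b_i+x]$. Its probability is at most the $\nu_i$-measure of this interval, and hence at most $U_i(j,x+\kappa)$. \hfill$\blacksquare$

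\section{Proof of Lemma~\ref{lem:test}}\label{app:test}
\emph{Necessity.} Take a supporting fluid schedule. Average, over the first $J$ periods, the fluid that source $i$ receives before and after phase $r_i$. Along a subsequence of $J\to\infty$, these averages converge to numbers $e_i,\ell_i\ge0$ with
\begin{equation}\label{eq:lp}
(m_i+1)e_i+m_i\ell_i\ge1-\epsilon_i,\qquad\sum_{i:\,r_i\le r}e_i\le r\quad(0\le r\le b),\qquad\sum_i(e_i+\ell_i)\le b .
\end{equation}
If $e_i>v_i$, replacing $(e_i,\ell_i)$ by $(v_i,0)$ preserves \eqref{eq:lp}. We may therefore assume that the deficits $f_i=v_i-e_i$ are nonnegative.

The first constraint gives $f_i=0$ when $m_i=0$, and $e_i+\ell_i\ge v_i+f_i/m_i$ otherwise. The second gives $\sum_{i:\,m_i\le m}f_i\ge O_m$. Hence $O_0=0$. Using $1/m_i=\sum_{m\ge m_i}1/(m(m+1))$, we also get
\begin{equation}\label{eq:load}
\sum_i(e_i+\ell_i)\ \ge\ \sum_iv_i+\sum_{m\ge1}\frac1{m(m+1)}\sum_{i:\,m_i\le m}f_i\ \ge\ \sum_iv_i+\sum_{m\ge1}\frac{O_m}{m(m+1)} .
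\end{equation}
The third constraint now gives \eqref{eq:test}.

\emph{Sufficiency.} Consider the design after it has processed the sources with $m_i\le m$. Let $r^*$ be the largest $r\in\{0,r_1,\ldots,r_n\}$ whose constraint is tight. A processed source with positive deficit was stopped by a tight constraint at some $r\ge r_i$. That constraint stays tight, so $r_i\le r^*$. Therefore
\[
\sum_{i:\,m_i\le m}f_i=\sum_{i:\ m_i\le m,\ r_i\le r^*}v_i-r^*\le O_m .
\]
If \eqref{eq:test} holds, it follows that $f_i=0$ when $m_i=0$, and that both inequalities in \eqref{eq:load} are equalities. So \eqref{eq:lp} holds. The intervals of the design fit in one period, and the interval of length $e_i$ ends by phase $r_i$. Thus $U_i(j,x_i)\ge(m_i+1)e_i+m_i\ell_i=1-\epsilon_i$. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:gain}}\label{app:gain}
Extend $u$ periodically to the real line. By periodicity, it suffices to consider windows that start at time $0$. Put $y_i=1-\epsilon_i$, $d_i=x_i-b$, $h_i=\int_0^bu_i$ and $k_i=\lfloor d_i/b\rfloor+1$. Then $\sum_ih_i\le b$, $y_i\le k_ih_i$ and $k_i\le x_{\max}/b$.

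If $g\ge b$, take $u'=u$. Extending the window by $g$ adds at least $\lfloor g/b\rfloor h_i\ge gy_i/(2x_{\max})$, as required.

If $g<b$, let $\alpha=b/(x_{\max}+g)$, and let $P=\bigcup_l[lb,lb+g)$. Define
\[
u_i'(t)=\begin{cases}(1-\alpha)u_i(t-g)+\alpha h_i/b,&t\in P,\\ u_i(t-g),&t\notin P.\end{cases}
\]
This is a periodic fluid schedule. Let $s_i=\int_{-g}^0u_i$. The shifted function $u_i(t-g)$ has mass at least $y_i+s_i$ on $[0,d_i+g]$. This window overlaps at most $\lceil(d_i+g)/b\rceil\le1/\alpha$ components of $P$, and on each of them the factor $1-\alpha$ removes at most $\alpha s_i$. The window also contains $k_i$ whole components, and on each of them the added term contributes $\alpha gh_i/b$. Hence
\[
\int_0^{d_i+g}u_i'\ \ge\ y_i+\frac{\alpha g}b\,k_ih_i\ \ge\ y_i\Big(1+\frac g{x_{\max}+g}\Big).
\]
This proves the lemma. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:common}}\label{app:common}
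Parts 1 and 2 follow from Lemma~\ref{lem:conv}, Lemma~\ref{lem:test} and Theorem~\ref{thm:ach}. For Part 3 we give one policy for each term of the minimum. Both start from the periodic schedule of Lemma~\ref{lem:test}.

\emph{The bound $C\Gamma/\epsilon$.} Apply Lemma~\ref{lem:gain} with $g=1$. Let $\eta=\min\{\rho,\epsilon\}/4$, and define $\epsilon_i'$ by $1-\epsilon_i'=(1-\epsilon_i)/(1-\eta)$. Since $1/(1-\eta)\le1+2\eta$, the schedule $u'$ supports $(\bx+1,\be')$, and $\epsilon/2\le\epsilon_i'\le\epsilon_i$. Apply Theorem~\ref{thm:ach} to $u'$ and $\be'$, with $\epsilon/2$ in place of $\epsilon$. It gives
\[
\Pr(\hat A_i(j)\le x_i+1+G)\ge(1-\eta)(1-\epsilon_i')=1-\epsilon_i
\]
and $\Phi_i(x_i+1+G)\le\epsilon_i$. Since $\log(1/\eta)=O(\Gamma)$, we have $1+G=O(\Gamma/\epsilon)$.

\emph{The bound $C(\sqrt{x_{\max}\Gamma}+\Gamma)$.} Apply Lemma~\ref{lem:gain} with $g=\sqrt{x_{\max}\Gamma}+\Gamma$. Then $\rho\le1/2$ and $1/\rho\le2+2\sqrt{x_{\max}/\Gamma}$. Multiply $u'$ by $(1+\rho/2)/(1+\rho)\le1-\rho/3$. Build calendars from the resulting schedule, with
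\[
y_i=a_i=\min\{1,(1+\rho/2)(1-\epsilon_i)\}
\]
and a value $\Delta\ge16/\rho$ chosen below. Each window of source $i$ for the threshold $x_i+g$ has fluid mass at least $y_i$, and $\sum_ia_iz_i\le1-\rho/3$. Serve all requests first-come first-served, and drop any request whose service has not started within $\Delta$.

Attach a copy of $V$ to each request. Consider an interval $I$ of length $\ell$ and a source $j\ne i$ with $N$ candidates in $I$. For small $\lambda>0$ we have $\Lambda(\lambda)\le\lambda+C\lambda^2\le2\lambda$. A coin that controls $s\le10$ of these candidates contributes
\[
\log\big(1+a_j(e^{s\Lambda(\lambda)}-1)\big)\le s\psi,\qquad\psi=a_j\lambda(1+C\lambda),
\]
to the conditional log moment generating function of the requested work. The count $N$ is a constant plus a Bernoulli variable, so
\[
\log\E e^{\psi N}\le(e^\psi-1)\E N\le\lambda(1+C\lambda)\,a_j\int_Iz_j .
\]
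Take $\lambda=c\rho$ with $c$ small. The sources $j\ne i$ together then contribute at most $\lambda\ell(1-\rho/4)$. Given $\F_i$, source $i$ has at most $1+\ell/\Delta$ requests in $I$, which contribute at most $2\lambda+\lambda\ell\rho/8$.

Dropping requests does not delay the others. If a request at time $t$ is not timely, then for some integer $\ell\ge1$ the work requested in $[t-\ell,t]$ exceeds $\ell-1+\Delta$. By the Chernoff and union bounds, the probability of this event given $\F_i$ is at most
\[
\sum_{\ell\ge1}e^{3\lambda-\lambda\Delta-\lambda\rho\ell/8}\le C\rho^{-2}e^{-c\rho\Delta}.
\]
This is at most $\gamma=\min\{\rho,\epsilon\}/20$ for some $\Delta=O(\Gamma/\rho)=O(g)$.

We have $(1-\gamma)a_i\ge1-\epsilon_i$, because $\gamma\le\epsilon_i$ and $(1-\gamma)(1+\rho/2)\ge1$. The right side of \eqref{eq:cal2} is at most $0.6\epsilon_i/0.95$. By Lemma~\ref{lem:cal}, the policy fully meets $(\bx+g+3\Delta,\be)$. \hfill$\blacksquare$

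\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
In both instances, all $m_i$ and all $O_m$ are zero, and $\sum_iv_i\le b$. Both therefore pass the test. Fix a sample index $j$, and measure time from $jb$. Let $V_1,V_2,\ldots$ and $\nu_i$ be as in Appendix~\ref{app:conv}, for transmissions that start at or after this time.

\emph{Part 1.} Let $N=\lfloor n-\sqrt n\rfloor+1$. By the central limit theorem, there is $p_0>0$ such that
\[
\Pr(V_1+\cdots+V_N>n+\sqrt n)\ge p_0
\]
for all large $n$. On this event, at most $n-\sqrt n$ transmissions both start and end in $[0,n+\sqrt n]$. At least $\sqrt n$ sources then have $\hat A_i(j)>x_i+\sqrt n$. The violation probabilities thus sum to at least $p_0\sqrt n$. This exceeds $2\epsilon n$ when $\epsilon\le p_0/(3\sqrt n)$.

\emph{Part 2.} Let $m=n/2$. Call a transmission of source $i$ that starts at $t\in[0,i/2+g]$ an \emph{attempt} with slack $s=i/2+g-t$. It \emph{succeeds} if its duration is at most $s$, which has conditional probability $1-e^{-s}$. Each source needs an expected number of successes of at least $1/2$. For exponential durations, $\nu([0,t])\le t+1$. The expected number of attempts is therefore at most $m+g+1$, and the expected number of failed attempts is at most $g+1$.

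Scale down the measure $(1-e^{-s})\nu_i(dt)$ on $[0,i/2+g]$ to a measure $\sigma_i$ of mass exactly $1/2$. The measure $\sigma=\sum_i\sigma_i$ has mass $m$ and satisfies $\sigma([0,t])\le t+1$. Hence $\int t\,d\sigma\ge(m-1)^2/2$, and
\[
\sum_i\int s\,d\sigma_i\ \le\ \frac{m^2}2+\frac m4+mg-\frac{(m-1)^2}2\ \le\ m\Big(g+\frac54\Big).
\]
By Markov's inequality, a total mass of at least $m/2$ has slack at most $2g+3$. It follows that
\[
e^g\ \ge\ g+1\ \ge\ \sum_i\int e^{-s}\,d\sigma_i\ \ge\ \frac n4\,e^{-2g-3}.
\]
This gives $g\ge\frac13\log(n/4)-1$. \hfill$\blacksquare$

\end{document}
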